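# A Short Proof of 2-Competitiveness for Online Decoding of Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Step algorithm of Narasimhan, Viola and Shilman labels a stream without waiting for it to end. It pays a price $\lambda>0$ for each step of delay, and emits a label once that label's uncertainty drops below the amount paid. Its authors showed that if the uncertainty is nonnegative and nonincreasing, this stopping rule costs at most twice as much as the best stopping time in hindsight, plus $\lambda$.

We give a proof of a few lines, with the same hypotheses and constants. At any time, the smaller of the uncertainty and the delay cost is a lower bound on the optimum. When the rule fires, its cost is exactly the sum of two such lower bounds and $\lambda$.

## 1. Introduction

A Markov model applied to speech, text or network traffic often has to produce labels while its input is still arriving. The Viterbi algorithm is poorly suited to this, because a late observation can change an early label. An intrusion monitor, for example, becomes more reliable by waiting, but its warning becomes less useful. The decoder must decide, for each label, when it has seen enough.

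Narasimhan et al. (2006) answer this question with a threshold rule. Their main theoretical result, their Lemma 1, says that the rule is 2-competitive provided that further observations never increase the uncertainty. Their proof first establishes termination. It then separates the case where the optimal time comes after the algorithm's from the case where it comes before. In each case it identifies a worst-case input and estimates the cost on that input. We know of no other published proof of this lemma. Later work on online decoding (Garg & Pichkhadze, 2019) studies other algorithms, under a hard latency limit.

The threshold is a version of the break-even rule for ski rental (Karlin et al., 1988), whose usual analysis has the same two cases. The underlying stopping problem is ski rental with a falling purchase price, for which a randomized rule achieves the ratio $e/(e-1)$ (Chawla et al., 2020; see also Correa et al., 2025). Ma and Tzamos (2023) obtain a deterministic ratio of 2 for a stochastic generalization. The idea closest to our argument is cost balancing, as used in inventory control by Levi et al. (2007): when one cost rises and another falls, every competitor pays at least the value at which they meet.

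In this paper, we apply that familiar idea at every time step, so that the two costs need never meet exactly. One inequality then gives both termination and the competitive ratio, with no worst-case input to identify and no outside result to quote. The complete proof is in Section 3.1. Sections 3.2 and 4 are supplements on two points that the original proof does not treat: labels that wait for their predecessors, and the optimality of the factor 2.

## 2. Preliminaries and Notation

Suppose that the decoder has read the observations up to time $t$. It holds a probability distribution on the states at time $t$. Following the Viterbi back pointers carries this to a distribution on the states at any position $t_0\le t$. Let $M_t(t_0)\ge 0$ measure the uncertainty of the latter distribution. Narasimhan et al. suggest three measures: the error rate (one minus the largest probability), the entropy, and the indicator that more than one state has positive probability.

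Fix an input, finite or infinite, a position $t_0$, and a price $\lambda>0$. A *time* will mean an integer $t\ge t_0$ that is not past the end of the input. Write

$$M(t)=M_t(t_0),\qquad L(t)=\lambda\,(t-t_0),\qquad f(t)=M(t)+L(t).$$

Thus $f(t)$ is the cost of emitting the label for $t_0$ at time $t$.

We say that the *test passes* at $t$ if $M(t)<L(t)$, and that it *fails* otherwise. The Online Step rule stops at the first time $T$ at which the test passes or the input ends. A rule is $\alpha$-competitive with additive constant $c$ if, on every admissible input, its cost is at most $\alpha\min_t f(t)+c$.

## 3. Latency-Accuracy Tradeoffs

### 3.1. Online Step

The test simply asks which of the two costs is smaller. While the decoder waits, the smaller one is the delay cost. When the test passes, it is the uncertainty. This suggests bounding the smaller cost once and for all.

**Lemma 1** (Narasimhan et al., 2006). *Suppose that $\lambda>0$ and that $M$ is nonnegative and nonincreasing. Then $T\le t_0+1+M(t_0)/\lambda$, and*

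$$f(T)\le 2f(t)+\lambda\quad\text{for every time } t.$$

*Proof.* Let $g=\min\{M,L\}$. For all times $s$ and $t$,

$$g(s)\le f(t),\tag{1}$$

because $L(s)\le L(t)$ if $s\le t$, and $M(s)\le M(t)$ if $s\ge t$.

The test fails at $s$ only if $L(s)=g(s)\le f(t_0)=M(t_0)$, which gives the bound on $T$. If the test passes at $T$, then it failed at $T-1$ (it cannot pass at $t_0$, where $L=0$). Therefore

$$f(T)=M(T)+L(T-1)+\lambda=g(T)+g(T-1)+\lambda\le 2f(t)+\lambda.$$

If it fails at $T$, then the input ends at $T$, and $f(T)\le 2M(T)\le 2M(t)\le 2f(t)$. □

The proof does not depend on how $M$ is computed. It therefore also covers each window of the same authors' Online Variable Window algorithm, whenever the expected loss of that window is nonincreasing in its right endpoint.

### 3.2. Labels That Wait for Their Predecessors

Lemma 1, like the original proof, concerns a label that is emitted as soon as its own test passes. The pseudocode of Narasimhan et al. (2006, Figure 4) emits labels in order. It turns to position $t_0$ only at the time $R$ when it emits the previous label, where $R=0$ for the first label. If $M$ is nonincreasing, a test that has passed continues to pass, so the label is actually emitted at time

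$$E=\max\{R,T\}.$$

Suppose that all uncertainties come from one trellis, as in Section 2, using one of the three measures listed there. Then $E=T$, and Lemma 1 applies unchanged. To see this, note that for $t>j$ the distribution at position $j$ is the image of the distribution at $j+1$ under the back pointer map. Merging states increases none of the three measures, so $M_t(j)\le M_t(j+1)$. Position $j$ also has the larger delay cost, so its test passes whenever the test for $j+1$ does. The stopping times are therefore already in order.

The pseudocode, however, restarts the trellis after each emission, and this comparison of uncertainties need not survive a restart. Inequality (1) handles that situation too. In the following statement, each uncertainty is computed with the earlier emitted labels held fixed.

**Corollary 2.** *Suppose that $\lambda>0$ and that, for every position $j$, the uncertainty $M_t(j)$ is nonincreasing in $t$ and lies in $[0,B]$. Then*

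$$f(E)\le 2f(t)+\lambda\quad\text{for every time } t\ge R,$$

$$f(E)\le 2f(t)+\max\{\lambda,B\}\quad\text{for every time } t.$$

*Proof.* If $E=T$, apply Lemma 1. Otherwise $E=R>T$ and the test passes at $R$, so (1) gives

$$f(E)=g(R)+L(R)\le f(t)+L(R).$$

For $t\ge R$ we have $L(R)\le f(t)$, which proves the first claim. By Lemma 1 and induction on $j$, label $j$ is emitted by time $j+1+B/\lambda$. Taking $j=t_0-1$ gives $L(R)\le B$, which proves the second. □

Narasimhan et al. also assume a bounded measure, so the in-order algorithm is 2-competitive up to a constant under their hypotheses.

For general uncertainty sequences, the larger constant is needed. On an infinite input, take $B=k\lambda$ for an integer $k\ge2$, with $M_t(0)=B$ and $M_t(1)=0$ throughout. Label 1 is emitted at time $k+1$ and costs $B$, although emitting it at time 1 would cost nothing.

## 4. Examples

One small model shows that the bounds in Lemma 1 are attained. Consider a hidden Markov model with two equally likely initial states, in which the state never changes. At each step it outputs either a blank or the name of the state, each with probability $1/2$. Take $t_0=0$ and measure uncertainty by the error rate. Then $M(t)=1/2$ as long as only blanks have appeared, and $M(t)=0$ afterwards.

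Let $\lambda=1/(2k)$ for a positive integer $k$, and let the input be blank through time $k+1$. Then

$$T=k+1=1+M(0)/\lambda,\qquad f(T)=1+\lambda=2f(0)+\lambda,$$

so both bounds hold with equality.

Narasimhan et al. also describe their rule as the best possible deterministic one. This requires a restriction on the additive constant, since emitting immediately never costs more than $B$. The standard ski rental adversary gives a precise form of the claim.

**Lemma 3.** *Let $1\le\alpha<2$. If a deterministic online rule is $\alpha$-competitive with additive constant $c$ on this model, then $c\ge(2-\alpha)/2-\lambda$.*

*Proof.* Supply blanks until the rule stops, which it must do to have finite cost. Say it stops at time $u$, and reveal the state at time $u+1$. The rule pays $1/2+\lambda u$. The optimum is at most $f(0)=1/2$, and also at most $f(u+1)=\lambda(u+1)$. Hence

$$\tfrac12+\lambda u\le\alpha\min_t f(t)+c\le(\alpha-1)\cdot\tfrac12+\lambda(u+1)+c,$$

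which rearranges to the claim. □

## 5. Conclusions

For nonnegative, nonincreasing uncertainty, the guarantee for the Online Step rule comes from one fact: the smaller of the two costs at any time is at most their sum at any other time. Using it at the step where the test first passes, and at the step before, gives the factor 2. The delay between those two steps gives the additive $\lambda$. No deterministic rule achieves a smaller fixed factor with an additive constant that tends to zero with $\lambda$.
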